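# Exact Resampling Under Any Factorization and Its Optimal Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classifier-based estimators of conditional mutual information (CMI) need samples from $p(x|z)p(y,z)$, while the data come from $p(x,y,z)$. More generally, one wants to turn samples from an unknown density into samples from its projection onto a graphical model. For continuous variables, nearest neighbors do this approximately, provided that the projection is a product of conditional densities.

We show that the task can be performed *exactly*, from an almost surely finite number $N$ of observations, for every directed or undirected factorization. This includes models with cycles, whose projection has no closed form. We assume that the density has a known $s$-Hölder bound, and that it and its projection have known positive upper and lower bounds. The best achievable moments of $N$ are determined by a combinatorial *width* $w$ of the factorization. If $w\ge1$, our resampler satisfies $\mathbb P(N>n)=O(n^{-s/(2s+w)})$, while every exact resampler has $\mathbb E N^{s/(2s+w)}=\infty$ at every interior density. The converse follows from a rigidity theorem: the factorization dictates which groups of variables a light-tailed resampler copies from its input. For directed models and $s\le1$, a corrected nearest neighbors scheme also minimizes, up to a constant, the probability of exhausting a dataset of given size.

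## I. Introduction

Conditional mutual information measures how far a distribution is from a Markov chain, and this accounts for its role in coding theorems, feature selection, and causal discovery. It can be written as

$$
I(X;Y|Z)=D(p\,\|\,q),\qquad q(x,y,z)=p(x|z)\,p(y,z),\tag{1}
$$

where $q$ minimizes $D(p\|\cdot)$ among the densities under which $X$ and $Y$ are independent given $Z$.

Neural estimators [2], [3] evaluate divergences such as (1) by training a network to separate samples of the two densities. Only samples of $p$ are observed, so those of $q$ have to be manufactured. Molavipour, Bassi, and Skoglund [1] do this with their *isolated $k$-NN* method, which attaches to a pair $(Y_i,Z_i)$ the $X$-values of observations whose $Z$ is close to $Z_i$. They prove that averages over the resulting batch concentrate. They also suggest that the method extends to any problem in which a more restrictive factorization is to be imposed on the data. This raises a general question: which factorizations can be imposed by resampling, how faithfully, and at what cost?

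For continuous $Z$, the nonparametric resamplers in the literature are approximate. They include the nearest neighbors bootstrap [4] and local permutations [5], [6]. Exact samples are available if $p(x|z)$ is known [7], or if values of $Z$ repeat often enough, as in the discrete setting of [8]. Some restriction on $p$ is needed, in view of the impossibility of distribution-free conditional independence testing [9]. Undirected models with cycles present a further obstacle, since the projection is only defined implicitly. Estimation rates for such models are governed by the dimension of the largest clique [10], [11], but sampling from an estimate leaves an error.

Exact simulation from an unknown source has mostly been studied for coins, under the name of Bernoulli factories. Keane and O'Brien [12] determined which functions of an unknown bias can be simulated, and Nacu and Peres [13] related the number of tosses to the regularity of the function. A recent construction based on debiasing appears in [14]. In our problem the unknown is a density, and the target depends on its values at points that are never observed twice.

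In this paper, we construct exact resamplers for all directed and undirected factorizations and determine which moments of the sample size can be finite. Section II defines the problem and the width. Section III states the results, Section IV evaluates them on several models, and Section V discusses their limitations. The longer proofs are in the appendices.

## II. Preliminaries and challenges

Let $V$ be a finite set of variables, where variable $j$ takes values in $[0,1]^{d_j}$ with $d_j\ge1$. Put $d(S)=\sum_{j\in S}d_j$ and $\Omega=[0,1]^{d(V)}$. We observe i.i.d. *rows* $W^1,W^2,\dots$ with an unknown density $p$ on $\Omega$. Exact resampling meets three challenges:

1. Rows have no ties, so a value borrowed from a neighbor has a slightly wrong conditional law.
2. In a model with cycles, the target solves a system of nonlinear integral equations.
3. A converse must cover procedures that choose both their stopping time and their output adaptively.

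*Notation:* For a function $\varphi$ on $\Omega$, its marginal is $\varphi_S(u_S)=\int\varphi(u)\,du_{V\setminus S}$, which we also regard as a function on $\Omega$. For $s>0$, the Hölder norm $\|\varphi\|_s$ is the largest sup norm of a derivative of order at most $r=\lceil s\rceil-1$, plus the largest $(s-r)$-Hölder seminorm of a derivative of order $r$. Positive and negative parts are written $x_+$ and $x_-$, and $\max\emptyset=0$. The constant $C$ may change from line to line. It depends on the factorization and the class of densities, and in the converse proofs also on $p$.

### A. Resampling

**Definition 1.** A *factorization* and the corresponding *projection* $q_p$ are of one of two kinds.

- *Directed.* Given an acyclic graph on $V$,
$$
q_p=\prod_{j\in V}p(u_j|u_{\mathrm{pa}(j)})=\prod_{S\ne\emptyset}p_S^{\,c_S},\tag{2}
$$
where $c_S=\#\{j:\{j\}\cup\mathrm{pa}(j)=S\}-\#\{j:\mathrm{pa}(j)=S\}$.

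- *Undirected.* Let $\mathcal C$ be any family of sets, called cliques, that cover $V$ and none of which contains another. Let $\mathcal H$ be the space of sums $\sum_{T\in\mathcal C}\varphi^T(u_T)$ of bounded Borel functions. Then $q_p$ is the density, if there is one, such that
$$
\log q_p\in\mathcal H,\qquad (q_p)_T=p_T\quad\text{for all }T\in\mathcal C.\tag{3}
$$

In both cases $q_p$ minimizes $D(p\|\cdot)$ over the model. In the undirected case it is also the maximum entropy density with the clique marginals of $p$ [15]. Its uniqueness follows from Lemma 4 below.

**Definition 2.** A *resampler* reads rows sequentially, may use independent randomness, stops at a stopping time $N$, and outputs $U\in\Omega$. It is *exact* on a class $\mathcal P$ if, for every $p\in\mathcal P$, $N<\infty$ almost surely and $U\sim q_p$. An *exact $m$-batch resampler* outputs $m$ i.i.d. samples of $q_p$.

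### B. The width of a factorization

For nonempty $S\subseteq V$, define $\chi(S)\in\{0,1\}$ as follows. In the undirected case, $\chi(S)=1$ if $S$ lies in a clique. In the directed case, $\chi(S)=1$ if $S\setminus\{j\}\subseteq\mathrm{pa}(j)$ for some $j\in S$; this is the characteristic imset of [16]. By acyclicity there is at most one such $j$, so

$$
\chi(S)=\sum_{T\supseteq S}c_T.\tag{4}
$$

A *packing* $\pi$ is a possibly empty family of disjoint nonempty subsets of $V$, called blocks. Let $\chi_\pi(S)$ be the indicator that $S$ lies in a block.

**Definition 3.** The *width* of the factorization is

$$
w=\min_{\pi}\ \max\{d(S):\chi(S)\neq\chi_\pi(S)\}.
$$

**Lemma 1.** In the directed case, there is a packing $\pi$ such that $c_S=\mathbf 1\{S\in\pi\}$ whenever $d(S)>w$. In the undirected case, the cliques of dimension greater than $w$ form a packing $\pi$, and

$$
w=\max\big\{\min\{d(T),d(T')\}:\ T\ne T'\in\mathcal C,\ T\cap T'\neq\emptyset\big\}.\tag{5}
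$$

*Proof.* Take an optimal packing. In the directed case, let $S$ have maximal dimension among the sets with $c_S\ne\mathbf 1\{S\in\pi\}$. By (4), $\chi(S)\ne\chi_\pi(S)$, so $d(S)\le w$.

In the undirected case, a clique of dimension greater than $w$ lies in a block. That block lies in a clique, so the three sets coincide. Hence these cliques are disjoint. Conversely, if the cliques of dimension greater than $D$ are disjoint, they form a packing which shows that $w\le D$. This gives (5). ∎

With $\pi$ as in Lemma 1, define

$$
\nu=\prod_{B\in\pi}p_B,\qquad g=\log\frac{q_p}{\nu}.\tag{6}
$$

A sample of $\nu$ is obtained by copying each block from a different row and drawing the remaining variables uniformly. If $w=0$, then $q_p=\nu$ and $|\pi|$ rows suffice. We therefore assume $w\ge1$ from now on.

### C. From estimators to exact coins

To pass from $\nu$ to $q_p$ by rejection, we need a coin whose bias is exactly proportional to the unknown number $e^{g(U)}$.

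**Lemma 2.** Let $\kappa,b\in(0,\frac12)$ and $C_0$ be known, and let $A(t,p)\in[\kappa,1-\kappa]$, where $t$ is a known input. Suppose that, for each $n$, an estimator $\hat A_n$ computed from $t$ and $n$ rows satisfies $\mathbb E(\hat A_n-A)^2\le C_0^2n^{-2b}$ for all $t$ and $p$. Then a bit with mean exactly $A(t,p)$ can be generated from $N$ rows, where $\mathbb P(N>n)\le Cn^{-b}$ for all $t$, $p$, and $n$.

*Proof.* See Appendix A. ∎

The proof adapts the successive approximation of Keane and O'Brien [12]. It uses a random level, as in debiasing [17], and allocates samples as in multilevel Monte Carlo [18].

> **Algorithm 1** (exact resampling). Let $M>0$ be a known bound on $|g|$.
> 1. Draw $U\sim\nu$ from fresh rows.
> 2. Using fresh rows and Lemma 2, toss a coin with bias $\frac12e^{g(U)-M}$.
> 3. On heads, output $U$. Otherwise return to step 1.

## III. Main Results

We use the density bounds of [1, Assumption 2] and add a smoothness condition.

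**Assumption 1.** The constants $s>0$, $L>1$, and $0<\alpha<1<\beta$ are known. The class $\mathcal P$ consists of all densities $p$ such that $\|p\|_s\le L$, the projection $q_p$ exists, and both $p$ and $q_p$ take values in $[\alpha,\beta]$.

We call $p\in\mathcal P$ *interior* if all these bounds hold with a positive margin. The uniform density is an example.

For directed models, (2) shows that bounds on $p$ imply bounds on $q_p$, with other constants. The same is true for all pairwise models, whatever their cycles.

**Proposition 1.** Suppose that every clique has at most two variables. If $\alpha\le p\le\beta$, then $q_p$ exists and $\|\log q_p\|_\infty\le C(\alpha,\beta,|V|)$.

*Proof.* See Appendix B. ∎

### A. The cost of exact resampling

Define the critical exponent

$$
a=\frac{s}{2s+w}.
$$

**Theorem 1.** Under Assumption 1, every directed or undirected factorization admits an exact resampler with

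$$
\sup_{p\in\mathcal P}\mathbb P_p(N>n)\le Cn^{-a}\qquad\text{for all }n\ge1.
$$

In particular, $\sup_{p\in\mathcal P}\mathbb E_pN^b<\infty$ for every $0<b<a$.

*Proof.* See Appendix C. ∎

For the converse, say that the resampler *copies* $S$ if $U_S=W^i_S$ for some $i\le N$. Denote this event by $E_S$.

**Theorem 2.** Consider any resampler that is exact on $\mathcal P$, and let $p$ be interior.

(a) If $S\neq\emptyset$ and $\mathbb E_pN^{s/(2s+d(S))}<\infty$, then $\mathbb P_p(E_S)=\chi(S)$.

(b) $\mathbb E_pN^{a}=\infty$.

*Proof.* See Appendix D. ∎

**Remark 1.** Together, the theorems show that exact resampling with a finite $b$-th moment is possible if and only if $b<s/(2s+w)$. The converse holds at each interior density, even one that already factorizes. Part (a) explains the width. The copied sets always have the form $\{S:\chi_\pi(S)=1\}$ for a packing $\pi$, and $w$ is the dimension down to which a packing can imitate $\chi$.

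**Corollary 1.** Under Assumption 1, for every factorization, the following can be obtained from an almost surely finite number of rows:

(a) a test of the hypothesis $p=q_p$, based on any two-sample statistic, whose $p$-value is exactly uniform under the null;

(b) a bounded and exactly unbiased estimator of $D(p\|q_p)$, and in particular of the CMI.

*Proof.* See Appendix C. ∎

### B. Batches from a dataset of given size

Theorem 2 concerns the far tail of $N$. If $n$ rows are already available, one may instead tune the resampler to that $n$ and minimize the probability of needing more. For a directed factorization, let

$$
v=\max\{d(S):c_S<0\}.
$$

Lemma 1 gives $v\le w$, and Appendix E shows that $v\ge1$.

**Theorem 3.** Let the factorization be directed and let Assumption 1 hold.

(a) If $s\le1$, there is $\gamma>0$ such that, for $1\le m\le\gamma n$, some exact $m$-batch resampler satisfies
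$$
\sup_{p\in\mathcal P}\mathbb P_p(N>n)\le C\,m\,n^{-s/v}.
$$

(b) For every $s>0$ and every interior $p$, there is $\gamma_p>0$ such that, for $1\le m\le n$, every exact $m$-batch resampler satisfies
$$
\mathbb P_p(N>n)\ge\gamma_p\min\{1,\,m\,n^{-s/v}\}.
$$

*Proof.* See Appendix E. ∎

**Remark 2.** The resampler in (a) borrows values from neighbors as in [1], using each neighbor at most once. It occasionally discards a borrowed value and draws a correction with Lemma 2. If $m=o(n^{s/v})$, then with probability tending to one no correction is needed.

**Remark 3.** A known smoothness bound is necessary. Suppose that the class contains all smooth densities obeying the bounds $\alpha$ and $\beta$. The proof of (b) then applies at the uniform density with a perturbation size $\delta$ that does not depend on $n$. It gives $\mathbb P(N=\infty)>0$, so no exact resampler exists for these directed models.

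## IV. Examples

Table I lists the two parameters for several models, together with the dimension of the largest factor.

**Table I.** Parameters of some factorizations.

| Factorization | $w$ | $v$ | Largest factor |
|---|---|---|---|
| $p(x\vert z)p(y,z)$ | $d_z+\min\{d_x,d_y\}$ | $d_z$ | $d_z+\max\{d_x,d_y\}$ |
| $p(x)p(y)p(z\vert x,y)$ | $d_x+d_y$ | $d_x+d_y$ | $d_x+d_y+d_z$ |
| Cliques $XY,XZ,YZ$, with $d_x\ge d_y\ge d_z$ | $d_x+d_z$ | n/a | $d_x+d_y$ |
| Scalar Markov chain of order $k\ge1$ and length at least $k+2$ | $k+1$ | $k$ | $k+1$ |
| Scalar pairwise model on a cycle or grid | $2$ | n/a | $2$ |

The first row is the setting of [1]. There, a resampler with a finite $a$-th moment would have to copy $(X,Z)$ from one row and $(Y,Z)$ from one row, without ever copying the whole triple. This is impossible because no two rows share a value of $Z$. For scalar variables and a Lipschitz density, the critical exponent is $1/4$.

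The first three rows show that the width can be much smaller than the dimension of the largest factor. A large factor need not be learned, because it can be copied. The last two rows show that a grid has the same exponent as a first-order chain, although its projection is only defined implicitly.

## V. Discussion and Final Remarks

Under Assumption 1, every factorization can be imposed exactly on continuous data, and the width determines which moments of the sample size can be finite. The exponent $a$ is always below $1/2$. Hence exact resampling has infinite expected cost unless the target is a product of marginals of disjoint blocks. For directed models, Theorem 3 shows that the expensive runs can nevertheless be confined to an event of small probability.

These results concern the number of observations. We have not optimized the constants, and we make no claim about computational efficiency. Three questions remain open here. Theorem 2 does not exclude an improvement of the tail in Theorem 1 by a logarithmic factor. The upper bound in Theorem 3 is proved only for directed models with $s\le1$. Finally, for undirected models with cliques of three or more variables, we do not know in general whether the bounds on $q_p$ follow from the assumptions on $p$.

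## Appendix A: Proof of Lemma 2

Fix an integer $\rho\ge2$ with $\rho^{1/b-2}\ge36$. Put

$$
\eta_l=\kappa\rho^{-l},\qquad \epsilon_0=1-2\kappa,\qquad \epsilon_l=2(\eta_{l-1}-\eta_l)\quad(l\ge1),
$$

so that $\sum_{l\ge0}\epsilon_l=1$. Let $n_l=\lceil(4C_0/\eta_l)^{1/b}\rceil$. Recursively, define $T_l$ as the point of $[0,\epsilon_l]$ closest to

$$
\hat A_{n_l}-\sum_{j<l}\bar T_{j,l}-\eta_l,\tag{7}
$$

where $\bar T_{j,l}$ is the average of $4(2\rho)^{2(l-j)}$ independent copies of $T_j$. All terms use separate rows. Write $R_l=A-\sum_{j\le l}\mathbb ET_j$, with $R_{-1}=A$. We claim that

$$
\|T_l-(R_{l-1}-\eta_l)\|_{L^2}\le\eta_l/2.\tag{8}
$$

Note that (8) implies $|R_l-\eta_l|\le\eta_l/2$ and $\operatorname{Var}T_l\le\eta_l^2/4$.

Assume (8) at all levels below $l$. Then $R_{l-1}-\eta_l\in[0,\epsilon_l]$. For $l=0$ this is the hypothesis on $A$, and for $l\geq1$ it follows from $R_{l-1}\in[\eta_{l-1}/2,3\eta_{l-1}/2]$ and $\rho\ge2$. The $L^2$ distance between (7) and $R_{l-1}-\eta_l$ is at most

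$$
\frac{\eta_l}{4}+\sum_{j<l}\frac{\eta_j/2}{2(2\rho)^{l-j}}\le\frac{\eta_l}{2}.
$$

Projection onto $[0,\epsilon_l]$ does not increase this distance, which proves (8).

Now draw a level $J$ with $\mathbb P(J=l)=\epsilon_l$, compute $T_J$, and output $1$ with probability $T_J/\epsilon_J$. The output has mean $\sum_l\mathbb ET_l=A$, since $R_l\to0$.

Computing $T_l$ takes a deterministic number of rows

$$
N_l=n_l+4\sum_{k=1}^l(2\rho)^{2k}N_{l-k}.
$$

We have $n_l\le C_1\rho^{l/b}$ and $4\sum_{k\ge1}(4\rho^{2-1/b})^k\le\frac12$. By induction, $N_l\le2C_1\rho^{l/b}$. Hence $\mathbb P(N>2C_1\rho^{l/b})\le\mathbb P(J>l)=2\kappa\rho^{-l}$, which gives the tail bound. ∎

## Appendix B: Proof of Proposition 1

### A. Preliminaries

We first show that the system (3) is stable in the sup norm, for arbitrary cliques. For disjoint marginals, a result of this kind was obtained by linearization in [19]. Overlapping marginals require the pointwise estimate in Lemma 3.

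All functions in this appendix are bounded and Borel, and identities hold everywhere. Let $I_j$ denote integration over $u_j$. The components of the Hoeffding decomposition are

$$
\Pi_A=\prod_{j\in A}(1-I_j)\prod_{j\notin A}I_j .
$$

Let $\Pi$ be the sum of $\Pi_A$ over all $A$ contained in some clique, including $A=\emptyset$. Then $\Pi$ is a bounded projection onto $\mathcal H$, so $\mathcal H$ is a Banach space under the sup norm. Moreover, $(\Pi r)_T=r_T$ for each clique $T$.

Assign each such $A$ to one clique containing it, and let $\Pi^T$ be the sum of the $\Pi_A$ assigned to $T$. Then

$$
\Pi r=\sum_{T\in\mathcal C}\Pi^Tr_T.\tag{9}
$$

Finally, let $\|r\|_{A,u}=\big((r^2)_A(u_A)\big)^{1/2}$. This is the $L^2$ norm of $r$ with the coordinates in $A$ fixed at $u_A$. In particular, $\|r\|_{V,u}=|r(u)|$.

**Lemma 3.** Let $\omega$ be a function with $0<\omega_0\le\omega\le\omega_1$. For each $r$, there is a unique $\varphi=\Phi_\omega r\in\mathcal H$ such that $\Pi(\omega\varphi)=\Pi r$. It satisfies

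$$
|\varphi(u)|\le C\sum_{A\subseteq V}\|\Pi r\|_{A,u}\qquad\text{for all }u,\tag{10}
$$

where $C$ depends only on $\omega_0$, $\omega_1$, and $|V|$.

*Proof.* We may assume $r=\Pi r$. Let $\varphi$ be a solution, so that $(\omega\varphi-r)_T=0$ for every clique $T$. Fix $u$ and $A\subseteq V$, and write

$$
\zeta=\prod_{j\in A}(1-I_j)\varphi,\qquad R=\varphi-\zeta.
$$

The operator defining $\zeta$ annihilates every function of $u_T$ with $T\not\supseteq A$. Thus $\zeta$ is a possibly empty sum of functions of $u_T$ over cliques $T\supseteq A$. Integrating each term first over $V\setminus T$ shows that $((\omega\varphi-r)\zeta)_A=0$. With $\|\cdot\|=\|\cdot\|_{A,u}$, it follows that

$$
\omega_0\|\varphi\|^2\le(\omega\varphi R)_A+(r\zeta)_A\le\omega_1\|\varphi\|\|R\|+\|r\|\big(\|\varphi\|+\|R\|\big).
$$

Hence $\|\varphi\|\le C(\|R\|+\|r\|)$.

The function $R$ is a signed sum of the averages $\prod_{j\in J}I_j\varphi$ over nonempty $J\subseteq A$. By Jensen's inequality, each average has norm at most $\|\varphi\|_{A\setminus J,u}$. Therefore

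$$
\|\varphi\|_{A,u}\le C\|r\|_{A,u}+C\sum_{A'\subsetneq A}\|\varphi\|_{A',u}.
$$

Induction from $A=\emptyset$ to $A=V$ gives (10), and with it uniqueness.

For existence, consider the operators $\varphi\mapsto\Pi((1-t+t\omega)\varphi)$ on $\mathcal H$, for $t\in[0,1]$. By (10) they are uniformly bounded below, and at $t=0$ the operator is the identity. By the method of continuity [20, Theorem 5.2], they are all invertible. ∎

The method of continuity constructs $\Phi_\omega$ from finitely many Neumann series. Consequently $\Phi_\omega$ preserves joint measurability in $u$ and any additional parameter.

**Lemma 4.** (a) If $f,f'\in\mathcal H$ are bounded by $M$, then
$$
\|f-f'\|_\infty\le C_M\max_{T\in\mathcal C}\|(e^f)_T-(e^{f'})_T\|_\infty.
$$

(b) If $q_p$ exists, then $q_{p'}$ exists for all densities $p'$ sufficiently close to $p$ in the sup norm, and $q_{p'}\to q_p$ uniformly as $p'\to p$.

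*Proof.* For (a), write $e^f-e^{f'}=\omega(f-f')$ with $\omega=\int_0^1e^{tf+(1-t)f'}dt$, and apply (9) and (10). For (b), the map $f\mapsto\Pi e^f$ is continuously differentiable on $\mathcal H$. Its derivative is invertible by Lemma 3, so the inverse function theorem applies. ∎

### B. Proof of Proposition 1

Suppose first that $q=q_p$ exists, and let $f=\log q$. We bound $f$ in three steps.

*1) Integral of $|f|$.* Since $f\in\mathcal H$, we have $\int pf=\int q\log q\ge0$. Also $f_+\le q$. Hence $\int f_+\le1$ and $\alpha\int f_-\le\beta$, so $\int|f|\le C$.

*2) One variable fixed.* Fix $j$ and put $R=I_jf$. The difference $f-R$ is a sum of functions of cliques containing $j$. Using $q\log(q/e^R)\ge q-e^R$ and Jensen's inequality,

$$
\big(p(f-R)\big)_{\{j\}}=\big(q(f-R)\big)_{\{j\}}\ge-\int e^R\ge-1.
$$

Step 1 then gives $(pf)_{\{j\}}\ge-C$. Since $(f_+)_{\{j\}}\le p_{\{j\}}\le\beta$, we obtain $|f|_{\{j\}}\le C$.

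*3) Pairs.* By the Hoeffding decomposition and the first two steps, $f$ differs from $\sum_{T\in\mathcal C,\,|T|=2}f_T$ by at most $C$. Jensen's inequality gives $f_T\le\log p_T\le\log\beta$. Thus $f\le f_T+C$ for each such $T$, and integration yields $\alpha\le p_T\le e^{f_T+C}$. Every $f_T$ is therefore bounded on both sides, and so is $f$.

To prove existence, let $p^t=1-t+tp$. The set of $t\in[0,1]$ for which $q_{p^t}$ exists contains $0$ and is open by Lemma 4(b). It is closed by the bound just proved, Lemma 4(a), and the completeness of $\mathcal H$. Hence it contains $1$. ∎

## Appendix C: Proofs of Theorem 1 and Corollary 1

### A. Preliminaries

For a random function $\xi$ and $k\ge2$, let

$$
[\xi]_k=\sup_u\big(\mathbb E|\xi(u)|^k\big)^{1/k}.
$$

Constants in this appendix may depend on $k$, and all bounds are uniform over $\mathcal P$.

Let $K_h$ be the kernel of the orthogonal projection of $L^2([0,1]^D)$ onto piecewise polynomials of degree less than $s$ on cubes of side $h$. It is bounded by $Ch^{-D}$ and vanishes unless both arguments lie in the same cube. By Taylor's theorem, it reproduces any $\varphi$ up to a uniform error $C\|\varphi\|_sh^s$.

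Suppose that $U^1,\dots,U^n$ are i.i.d. with a density $\mu$ on $\Omega$ such that $\|\mu\|_s\le C$. Let $F$ be a known bounded function and let $D=d(T)$. Consider the estimator

$$
\widehat{(\mu F)}_T(u_T)=\frac1n\sum_{i=1}^nK_h(u_T,U^i_T)\,F(u_T,U^i_{V\setminus T}).
$$

Its bias is at most $C\|F\|_\infty h^s$. No smoothness of $F$ is needed, because $F$ is evaluated at $u_T$ itself. For $h\asymp n^{-1/(2s+D)}$, Rosenthal's inequality bounds the $L^k$ norm of its fluctuation by $C\|F\|_\infty(nh^D)^{-1/2}$. Hence

$$
\big[\widehat{(\mu F)}_T-(\mu F)_T\big]_k\le C\|F\|_\infty\,n^{-s/(2s+d(T))}.\tag{11}
$$

We use (11) with $\mu=p$ and with $\mu=\nu$.

We also need a pilot estimate that belongs to $\mathcal P$. Let $\hat p$ be the estimator above with $\mu=p$, $T=V$, and $F=1$. Choose $\tilde p$ in a countable $L^2$-dense subset of $\mathcal P$ so as to minimize $\|\tilde p-\hat p\|_2$ up to $1/n$. Then $\|\tilde p-p\|_2\le2\|\hat p-p\|_2+1/n$. Since $\tilde p-p$ has bounded Hölder norm, $\|\tilde p-p\|_\infty\le C\|\tilde p-p\|_2^\theta$ for some fixed $\theta\in(0,1)$. Thus there is $a_0\in(0,a]$ such that

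$$
\big(\mathbb E\|\tilde p-p\|_\infty^k\big)^{1/k}\le Cn^{-a_0}\qquad\text{for every }k.\tag{12}
$$

### B. Estimating the density ratio

**Lemma 5.** The function $g$ in (6) has an estimator $\hat g$, based on $n$ rows, with $[\hat g-g]_2\le Cn^{-a}$.

*Proof.* In the directed case, Lemma 1 expresses $g$ as a linear combination of the functions $\log p_S$ with $d(S)\le w$. It suffices to estimate these marginals by (11) and clip them to $[\alpha,\beta]$.

In the undirected case, $g\in\mathcal H$ also depends on the marginals of the blocks, for which (11) gives a rate slower than $n^{-a}$. We use finitely many Newton-type steps, in which the pointwise errors of those marginals enter only at second order.

Write $q=q_p$ and $\tilde q=q_{\tilde p}$, and let $g^0$ be the function (6) associated with $\tilde p$. By Lemma 4(a), the bound (12) also holds for $\tilde q-q$ and $g^0-g$. Let $\Psi(x)$ be the exponential of $x$ after $x$ is clipped to $[-M-1,M+1]$. Given $g^t\in\mathcal H$, put

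$$
F=\Psi(g^t),\qquad r=q-\nu F=\nu\big(\Psi(g)-\Psi(g^t)\big).
$$

Using $O(n)$ fresh rows, we estimate the clique marginals of $r$.

- If $T\notin\pi$, then $r_T=p_T-(\nu F)_T$ and $d(T)\le w$. Applying (11) conditionally on $g^t$ gives $[\hat r_T-r_T]_k\le Cn^{-a}$.

- If $B\in\pi$, then $r_B(u_B)=p_B(u_B)\big(1-\mathbb E_{U\sim\nu}F(u_B,U_{V\setminus B})\big)$. Replace $p_B$ by $\tilde p_B$ and the expectation by an average of $n$ terms. Since $|r|\le C|g-g^t|$, the Cauchy–Schwarz inequality gives
$$
[\hat r_B-r_B]_k\le Cn^{-1/2}+Cn^{-a_0}[g^t-g]_{2k}.
$$

Now set

$$
g^{t+1}=g^t+\Phi_{\tilde q}\Big(\sum_{T\in\mathcal C}\Pi^T\hat r_T\Big)\in\mathcal H.
$$

Because $g-g^t=\Phi_{\tilde q}(\tilde q(g-g^t))$, identity (9) yields

$$
g^{t+1}-g=\Phi_{\tilde q}\Big(\sum_{T\in\mathcal C}\Pi^T(\hat r_T-r_T)+r-\tilde q\,(g-g^t)\Big).\tag{13}
$$

Furthermore,

$$
|r-\tilde q(g-g^t)|\le C|g-g^t|^2+\|q-\tilde q\|_\infty|g-g^t|.
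$$

This follows from Taylor's theorem where $|g-g^t|\le1$, and from the Lipschitz property of $\Psi$ elsewhere.

For $k\ge2$, Jensen's inequality gives $[\xi_A]_k\le[\xi]_k$ and $\mathbb E\|\xi\|_{A,u}^k\le[\xi]_k^k$. Hence the operators $\Pi^T$ are bounded for $[\cdot]_k$. So is the random operator $\Phi_{\tilde q}$, since the constant in (10) is deterministic. From (13) we obtain

$$
[g^{t+1}-g]_k\le C\Big(n^{-a}+[g^t-g]_{2k}^2+n^{-a_0}[g^t-g]_{2k}\Big).
$$

By induction on $t$, simultaneously for all $k$,

$$
[g^t-g]_k\le C_{t,k}\,n^{-\min\{a,(t+1)a_0\}}.
$$

After $\lceil a/a_0\rceil$ steps the error is $O(n^{-a})$, and $O(n)$ rows have been used. Rescaling $n$ completes the proof. ∎

### C. Proof of Theorem 1

The bias in Algorithm 1 lies in $[\kappa,\frac12]$ with $\kappa=\frac12e^{-2M}$. By Lemma 5, the estimator $\frac12e^{-M}\Psi(\hat g(u))$ satisfies the hypothesis of Lemma 2 with $b=a$. The accepted proposal has density proportional to $\nu e^g=q_p$, so the algorithm is exact.

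The trials are i.i.d., and their expected number is at most $1/\kappa$. The cost $N'$ of one trial satisfies $\mathbb P(N'>n)\le Cn^{-a}$. By Wald's identity,

$$
n\,\mathbb P(N>n)\le\mathbb E\min\{N,n\}\le\kappa^{-1}\,\mathbb E\min\{N',n\}\le Cn^{1-a}.\qquad∎
$$

### D. Proof of Corollary 1

For (a), take $m$ rows, and generate $m$ exact samples from further rows. Under the null these $2m$ points are i.i.d. The label permutation test with randomized ties therefore has a uniform $p$-value.

For (b), the functional $D(p\|q_p)$ takes values in $[0,\log(\beta/\alpha)]$. By (2) or Lemma 4(a), it is Lipschitz on $\mathcal P$ in the sup norm, so (12) estimates it at rate $n^{-a_0}$. Apply Lemma 2 to $A=\frac14+D(p\|q_p)/(2\log(\beta/\alpha))$ and rescale the resulting bit. ∎

## Appendix D: Proof of Theorem 2

We perturb $p$ inside one small cube and compare the response of the projection with that of the resampler. Unless indicated otherwise, probabilities are under $p$. Write $q=q_p$ and $D=d(S)$.

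### A. Response of the projection

Fix a nonzero smooth function $\psi$ supported in $(0,1)^D$ with $|\psi|\le1$ and $\int\psi=0$. For $\ell\ge1$, put

$$
h=2^{-\ell},\qquad K=h^{-D},\qquad\delta=\delta_0h^s.
$$

Partition $[0,1]^D$ into $K$ cubes of side $h$, and let $\psi^k$ be $\psi$ with its argument rescaled to cube $k$. Define

$$
f^k(u)=\frac{\psi^k(u_S)}{p_S(u_S)},\qquad p^{k,\pm}=p\,(1\pm\delta f^k).
$$

Then $\int pf^k=0$ and $|f^k|\le1/\alpha$. Also $\|p^{k,\pm}-p\|_s\le C\delta_0$, because $p/p_S$ has finite Hölder norm. Since $p$ is interior, (2) or Lemma 4(b) allows us to fix $\delta_0\le\alpha/2$ such that $p^{k,\pm}\in\mathcal P$ for all $\ell$ and $k$.

If $T\supseteq S$, then $p_T^{k,\pm}=p_T(1\pm\delta f^k)$. Otherwise $p_T^{k,\pm}=p_T+O(\delta h)$, since some coordinate of the perturbation is integrated over an interval of length $h$. We claim that the projections satisfy

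$$
q^{k,\pm}=q\,\big(1\pm\delta\chi(S)f^k+o(\delta)\big)\qquad(\ell\to\infty),\tag{14}
$$

uniformly in $k$ and $u$. In the directed case this follows from (2) and (4). In the undirected case, the function $q(1\pm\delta\chi(S)f^k)$ has its logarithm in $\mathcal H$, and its clique marginals differ from those of $p^{k,\pm}$ by $O(\delta h)$. Lemma 4(a) then gives (14).

Let $G_k=\{u:\psi^k(u_S)>0\}$. These sets are disjoint. Let $G$ be their union and let $f=\sum_kf^k\mathbf 1_{G_k}$. Summing (14) over them gives

$$
\sum_k\int_{G_k}(q^{k,\pm}-q)=\pm\delta\chi(S)\,\mathbb Ef(U)+o(\delta).\tag{15}
$$

### B. Response of the resampler

Let $k(U)$ be the cube containing $U_S$, and put

$$
\Lambda^\pm=\prod_{i\le N}\big(1\pm\delta f^{k(U)}(W^i)\big).
$$

The resampler is exact under each $p^{k,\pm}$. Changing measure on the events $\{N=n,\,U\in G_k\}$ and summing over $n$ and $k$ shows that the left side of (15) equals $\mathbb E[(\Lambda^\pm-1)\mathbf 1\{U\in G\}]$. Define

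$$
\Delta^\pm=(\Lambda^\pm-1)\mathbf 1\{U\in G\}\mp\delta f(U)\mathbf 1_{E_S}.
$$

Then (15) becomes

$$
\delta^{-1}\mathbb E\Delta^\pm=\pm\,\mathbb E\big[(\chi(S)-\mathbf 1_{E_S})f(U)\big]+o(1).\tag{16}
$$

Since both signs are available, it suffices to control the negative parts of $\Delta^\pm$. We show that

$$
\liminf_{\ell\to\infty}\ \delta^{-1}\,\mathbb E\big[(\Delta^+)_-+(\Delta^-)_-\big]=0.\tag{17}
$$

Let $\mathcal B_\ell$ be the event that some row $i\le N$ has $W^i_S$ in cube $k(U)$ but different from $U_S$. Since $N$ is finite, $\mathbb P(\mathcal B_\ell)\to0$. Since rows have no ties, $\Delta^\pm=0$ almost surely outside $\mathcal B_\ell$.

Let $M_k(n)$ count the first $n$ rows whose $S$-coordinates lie in cube $k$, and let $\Sigma_k(n)=\sum_{i\le n}f^k(W^i)$. The inequalities $x-1\ge\log x$ and $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$ give

$$
(\Lambda^\pm-1)_-\le\min\Big\{1,\ \max_k\big(\delta|\Sigma_k(N)|+\delta^2\alpha^{-2}M_k(N)\big)\Big\}.\tag{18}
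$$

For a sufficiently large $C$, the following bounds hold with probability $1-o(\delta)$, simultaneously for all $k$ and all $n\le K/\delta^2$:

$$
M_k(\lfloor\sqrt K\rfloor)\le C,\qquad|\Sigma_k(n)|\le C\big(\sqrt{\ell n/K}+\ell\big),\qquad M_k(n)\le C(n/K+\ell).\tag{19}
$$

Indeed, the probability that some cube receives at least $t$ of the first $\lfloor\sqrt K\rfloor$ rows is at most $K(\beta/\sqrt K)^t$. The other two bounds follow from Bernstein's inequality and a union bound over $e^{O(\ell)}$ pairs $(k,n)$. Here we use that $f^k(W^i)$ is centered, bounded, and has variance $O(1/K)$.

On the event (19), the right side of (18) is at most:

- $C\delta$, if $N\le\sqrt K$;
- $C\delta\big(\ell+\sqrt{\ell N/K}\big)$, if $\sqrt K<N\le K/\delta^2$;
- $1$, if $N>K/\delta^2$.

Consequently, with $b_\ell=\mathbb E\min\{\delta^{-1},\sqrt{N/K}\}$,

$$
\delta^{-1}\mathbb E(\Delta^\pm)_-\le C\,\mathbb P(\mathcal B_\ell)+C\ell\,\mathbb P(N>\sqrt K)+C\sqrt\ell\,b_\ell+o(1).
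$$

The second term tends to zero by Markov's inequality. For the third, split the following sum at $2^\ell=N^{1/(2s+D)}$:

$$
\sum_\ell b_\ell\le C\,\mathbb E\sum_\ell\min\big\{2^{\ell s},\sqrt N\,2^{-\ell D/2}\big\}\le C\,\mathbb EN^{s/(2s+D)}<\infty.
$$

Since $\sum_\ell\ell^{-1/2}=\infty$, we have $\liminf_\ell\sqrt\ell\,b_\ell=0$. This proves (17).

### C. Conclusion

We have $f(U)=\psi_+(2^\ell U_S\bmod1)/p_S(U_S)$, and $U_S$ has a density. A bounded periodic function, rescaled in this way, converges to its mean when integrated against any $L^1$ function. Hence

$$
\mathbb E\big[(\chi(S)-\mathbf 1_{E_S})f(U)\big]\longrightarrow\Big(\int\psi_+\Big)\,\mathbb E\left[\frac{\chi(S)-\mathbf 1_{E_S}}{p_S(U_S)}\right].
$$

By (16) and (17), this limit is both nonnegative and nonpositive. Since $\chi(S)\in\{0,1\}$, the random variable inside the expectation does not change sign. Thus $\mathbf 1_{E_S}=\chi(S)$ almost surely, which proves (a).

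For (b), suppose that $\mathbb EN^a<\infty$. Then (a) applies to every $S$ with $d(S)\ge w$. Choose an outcome on which $\mathbf 1_{E_S}=\chi(S)$ for all these sets and no two rows agree in any variable. The nonempty sets among $\{j:U_j=W^i_j\}$, $i\le N$, form a packing $\pi'$ with $\chi_{\pi'}(S)=\mathbf 1_{E_S}$. Hence $\chi_{\pi'}$ and $\chi$ agree on all sets of dimension at least $w$, which contradicts Definition 3. ∎

## Appendix E: Proof of Theorem 3

### A. Preliminaries

For each node $i$, consider the nodes $j$ with $\mathrm{pa}(j)=\{i\}\cup\mathrm{pa}(i)$. If there are any, link $i$ to one of them. The sets $\{i\}\cup\mathrm{pa}(i)$ are distinct, so the links partition $V$ into paths $B_1,\dots,B_b$. List the paths in topological order of their first nodes, and let $S_t$ be the parent set of the first node of $B_t$. The conditional densities telescope along each path, so

$$
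q_p=\prod_{t=1}^bp(u_{B_t}|u_{S_t}),\qquad S_t\subseteq B_1\cup\dots\cup B_{t-1}.\tag{20}
$$

If $S_t\neq\emptyset$, then $c_{S_t}<0$. Indeed, either $S_t$ is not of the form $\{i\}\cup\mathrm{pa}(i)$, or a second node with the same parents received the link. If all $S_t$ were empty, the width would be zero. Hence $v\ge1$.

### B. Proof of part (a)

Read $n$ rows and form $b$ disjoint groups of size $n'=\lfloor n/b\rfloor$. Choose $\gamma$ so that $1\le m\le\gamma n$ implies $m\le\alpha n'/(4\beta)$. We generate the blocks in (20) in order, using one group for each.

Suppose that $m$ i.i.d. partial outputs with the correct law have been generated. Let $B$ be the next block and $S$ its conditioning set. If $S=\emptyset$, copy $B$ from $m$ rows of the group. Otherwise, call the partial outputs *anchors* and the rows of the group *donors*, and put $D=d(S)\le v$.

*1) Matching.* Let $\ell_0=\lfloor(\log_2n')/D\rfloor$. For $\ell=\ell_0,\dots,0$, match as many unmatched anchors as possible to unused donors inside each dyadic cube of side $2^{-\ell}$. Only the $S$-coordinates are used in this step.

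After level $\ell$, a cube $Q$ of that level with $A$ anchors and $A'$ donors contains $(A-A')_+$ unmatched anchors. The counts are independent binomials, the anchor density is at most $\beta$, and the donor density is at least $\alpha$. Thus

$$
\mathbb E(A-A')_+\le\mathbb E\big[A\,2^{A-1-A'}\big]\le(\mathbb EA)\,e^{(m\beta-n'\alpha/2)|Q|}\le(\mathbb EA)\,e^{-\alpha n'|Q|/4}.
$$

All anchors are matched by level $0$. If $t_i$ is the distance from anchor $i$ to its donor, then

$$
\sum_i\mathbb Et_i^s\le Cm\Big(2^{-\ell_0s}+\sum_{\ell=1}^{\ell_0}2^{-\ell s}e^{-\alpha2^{(\ell_0-\ell)D}/4}\Big)\le Cm\,n^{-s/v}.\tag{21}
$$

*2) Correction.* Let $z$ and $z'$ be the $S$-coordinates of an anchor and its donor, so that $t=|z-z'|>0$ almost surely. Write $p(x|z)$ for the conditional density of block $B$. With $\lambda=2L/\alpha$,

$$
|\log p(x|z)-\log p(x|z')|\le\lambda t^s.
$$

With probability $\theta=e^{-2\lambda t^s}$, keep the donor's value of $B$. Otherwise, draw from the density

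$$
r(x)=\frac{p(x|z)-\theta\,p(x|z')}{1-\theta},
$$

which lies between $\frac12p(x|z)$ and $\frac32p(x|z)$. By (11), $r(x)$ can be estimated at a polynomial rate, with a known constant depending on $\theta$. Rejection from the uniform density, with the coins of Lemma 2, therefore samples $r$ exactly in almost surely finite time. This step uses only fresh rows beyond the first $n$.

Condition on the partial outputs and on the $S$-coordinates of all donors. The matching is injective, so the new values are independent, with densities $\theta p(x|z')+(1-\theta)r(x)=p(x|z)$. Exactness follows by induction over the blocks.

Finally, $N>n$ only if some correction is drawn. Since $1-\theta\le2\lambda t^s$, part (a) follows from (21) and a union bound.

### C. Proof of part (b)

The argument uses that adding mass to $p$ can decrease $q_p$, whereas it can barely decrease the probability of any event determined by $n$ rows.

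Fix $S$ with $c_S<0$ and $d(S)=v$. Let $\eta\in(0,1)$ be small and $\Gamma\geq1$ be large; both are chosen below. Put

$$
h=1/\lceil(\Gamma n)^{1/v}\rceil,\qquad K=h^{-v},\qquad\delta=\delta_0h^s.
$$

Partition $[0,1]^v$ into cubes of side $h$. The *core* of a cube is the concentric cube of side $h/3$. Let $\phi^k$ be rescaled copies of a smooth function with values in $[0,1]$, where $\phi^k$ is supported inside cube $k$ and equals $1$ on its core. For $j\notin S$, split the range of variable $j$ into two halves, and fix a smooth probability density supported inside each half.

For $u\in\Omega$, define

$$
\xi^u(y)=\phi^{k(u)}(y_S)\prod_{j\notin S}\mu^{u,j}(y_j),
$$

where $k(u)$ is the cube containing $u_S$, and $\mu^{u,j}$ is the density on the half that does not contain $u_j$. The marginals of $\xi^u$ have the following properties:

- $\xi^u_T(y)\le Ch^{d(S\setminus T)}$, and it vanishes unless $y_{S\cap T}$ and $u_{S\cap T}$ lie in the same cube.
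- $\xi^u_T(u)=0$ if $T\not\subseteq S$, and $\xi^u_T(u)\le h$ if $T\subsetneq S$.
- $\xi^u_S(u)=1$ if $u_S$ lies in a core.

In a batch $u^1,\dots,u^m$, call $i$ *good* if $u^i_S$ lies in a core and, for every $R\subseteq S$,

$$
h^{d(S\setminus R)}\,\#\{i'\ne i:\ u^{i'}_R\text{ and }u^i_R\text{ lie in the same cube}\}\le\eta.\tag{22}
$$

For $R=\emptyset$, the count is $m-1$. Let $I$ be the set of good indices. Under $q_p^{\otimes m}$, the left side of (22) has conditional mean at most $\beta m/K\le\beta/\Gamma$ given $u^i$. If $\Gamma\ge2^{|S|+1}\beta/\eta$, Markov's inequality gives

$$
\mathbb E|I|\ge\tfrac12\alpha3^{-v}m.\tag{23}
$$

The *pattern* $\tau$ of a batch records, for each point, its cube, whether it lies in the core, and its halves. There are finitely many patterns. Each determines $I$ and

$$
\xi=\sum_{i\in I}\xi^{u^i},\qquad p^\tau=\frac{p+\delta\xi}{1+\delta\int\xi}.
$$

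Good points occupy distinct cubes, by (22) with $R=S$. Hence $\|\delta\xi\|_s\le C\delta_0$ and $\int\xi\le|I|/K$. For a small $\delta_0\le1$ depending on $p$, every $p^\tau$ belongs to $\mathcal P$.

Now evaluate (2) at a batch with pattern $\tau$. The normalization of $p^\tau$ can only decrease the projection, since $\sum_Tc_T$ is the number of nodes without parents. The terms with $T=S$ contribute at most $-\delta|I|/(2\beta)$ to the logarithm. For $T\ne S$, the properties above and (22) give $\sum_i\xi_T(u^i)\le C|I|(h+\eta)$. Choosing first $\eta$ small and then $\Gamma$ large, we obtain

$$
\sum_{i=1}^m\log\frac{q_{p^\tau}(u^i)}{q_p(u^i)}\le-\frac{\delta|I|}{2\beta}+C\delta|I|(h+\eta)\le-\frac{\delta|I|}{4\beta}.
$$

On the other hand, $p^\tau\ge e^{-\delta|I|/K}p$ everywhere, and we may assume $n/K\le1/\Gamma\le1/(8\beta)$. By exactness under $p^\tau$ and $p$,

$$
\mathbb P_p(\text{pattern }\tau,\ N\le n)\le e^{\delta|I|/(8\beta)}\,\mathbb P_{p^\tau}(\text{pattern }\tau)\le e^{-\delta|I|/(8\beta)}\,\mathbb P_p(\text{pattern }\tau).
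$$

Summing over $\tau$ and using the concavity of $x\mapsto1-e^{-x}$,

$$
\mathbb P_p(N>n)\ge\mathbb E\big[1-e^{-\delta|I|/(8\beta)}\big]\ge\frac{\mathbb E|I|}{m}\big(1-e^{-\delta m/(8\beta)}\big).
$$

Since $\delta\asymp n^{-s/v}$, the bound (23) completes the proof. ∎
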